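# Beyond the Polynomial Prefactor: Rare Events of Plug-in Value Estimators in Finite MDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

The method of types gives the probability of a Markov type up to a polynomial factor. Banerjee et al. [2026] carry the associated entropy cost, through a normalisation map, to plug-in value estimators. We determine how much accuracy this step can lose. We consider finite irreducible Markov decision processes with positive policies, rewards and initial weights, where an unvisited state–action pair is estimated by a zero row. Let $\Delta$ be the diameter of the transition graph. For all but finitely many thresholds below the largest attainable value, the log-probability that the estimate from $n$ transitions reaches the threshold is within $O(n^{\Delta/(\Delta+1)})$ of its large deviation approximation. For every $\Delta$ we construct chains in which the approximation overstates the probability by a factor $\exp\Theta(n^{\Delta/(\Delta+1)})$. Hence no matching lower bound with a polynomial prefactor exists, even for independent uniform observations on five states. For almost every model and threshold, the correction is either $O(\log n)$ or $-\Theta(n^{k/(k+1)})$, where the integer $1\le k\le\Delta$ is given by an explicit graph construction.

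## 1 Introduction

A standard way to evaluate a policy from one trajectory of a Markov decision process (MDP) is to estimate the transition kernel by counting and then solve the Bellman equation. Let $\hat v_n$ be the estimate obtained from $n$ transitions. The type theory of Banerjee et al. [2026] assigns an entropy cost $J(c)$ to the event $\{\hat v_n\ge c\}$. Their upper bounds have polynomial prefactors, while their lower exponent is asymptotic. We study the correction

$$R_n(c):=\log\mathbb P(\hat v_n\ge c)+nJ(c).$$

A two-sided theory with polynomial prefactors would give $R_n(c)=O(\log n)$.

There is good reason to expect this. Each type has probability known up to a polynomial factor, and a bounded return path balances a type while moving it by only $O(1/n)$. The estimator, however, divides each row of counts by its own total. One extra transition moves a row visited $T$ times by about $1/T$, however large $n$ is. To hide that transition, the trajectory must visit the row many more times, which can force further return paths. We show that this cascade determines the correction.

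**Remark 1.1.** The MDP and the threshold are fixed as $n\to\infty$, and constants may depend on both. Our standing assumptions are irreducibility and positivity of the policies, rewards and initial weights. Unvisited pairs receive a zero row, as in Banerjee et al. [2026, Section 5.1].

Our contributions are as follows.

1. **A two-sided bound.** For all but finitely many thresholds below the largest attainable value, $|R_n(c)|=O(n^{\Delta/(\Delta+1)})$ (Theorem 4.1). Here $\Delta$ is the diameter of the transition graph. It is at most the primitivity index $\kappa$ used by Banerjee et al. [2026].
2. **Matching examples.** For every $\kappa\ge1$ there are chains on $\kappa+4$ states with $R_n(c)=-\Theta(n^{\kappa/(\kappa+1)})$ on an interval of thresholds (Theorem 4.6).
3. **The possible orders.** For almost every model and threshold, $R_n(c)$ is either $O(\log n)$ or negative and of exact order $n^{1/2},n^{2/3},\dots,$ or $n^{\Delta/(\Delta+1)}$ (Theorem 4.4 and Proposition 4.5).

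Section 2 discusses earlier work and Section 3 sets up the problem. Section 4 states the results with a proof sketch, and Section 5 gives two applications. Full proofs are in the appendices.

## 2 Background and Related Literature

Counting Markov types goes back to Whittle [1955]. Its use for error exponents was developed by Davisson et al. [1981] and Natarajan [1985]; see Csiszár [1998] for a survey. Li et al. [2025] prove a large deviation principle and a finite-sample upper bound for the state–action–next-state type of an irreducible MDP. Daures [2025] treats reducible chains. The closest work is Banerjee et al. [2026], who pass from types to kernels and Bellman functionals. These results do not give the rate at which the exponent of a plug-in value is approached.

For sums of observations, the classical correction is logarithmic. This was shown by Bahadur and Ranga Rao [1960] for independent data, and Kontoyiannis and Meyn [2003] give Markov versions. Moulos and Anantharam [2019] obtain Chernoff bounds with constant prefactors. These results concern linear functions of the type, whereas the plug-in value is discontinuous where a pair has frequency zero. The bias and variance approximations of Mannor et al. [2007] concern its typical fluctuations.

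We borrow two ideas from other areas. Our nested cycles are in the spirit of the hierarchy of Freidlin and Wentzell [1984]. Obtaining a unique minimising measure by a generic perturbation is familiar from ergodic optimisation [Mañé, 1996].

**Open question.** *Does the entropy cost describe the tail of a plug-in value estimator up to a polynomial factor? If not, what is the order of the error?*

## 3 Problem Statement

**Notations.** Let $\chi$ and $\mathbb I$ be finite state and action spaces, with $|\chi|\ge2$. Put $\widetilde\chi=\chi\times\mathbb I$ and $m=|\widetilde\chi|$. Data are generated by a kernel $M$ and a stationary policy $b>0$, from an initial law of full support, such as the stationary law.

An *edge* from $s$ to $t$ is a triple $e=(o,t)$ with $o=(s,a)$ and $M_{o,t}>0$. Its probability is $p_e=b(a\mid s)M_{o,t}$. The edge set $E$ defines a directed multigraph $G$ on $\chi$. We assume that $G$ is strongly connected and write $\Delta$ for its diameter. If the state–action chain satisfies $M_{pair}^\kappa>0$, then $\Delta\le\kappa$.

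A *flow* is a vector $F\in[0,\infty)^E$. We write $F_o$, $F_s$ and $|F|$ for its mass on a pair, its mass leaving a state, and its total mass. It is *balanced* if inflow equals outflow at every state. Its entropy cost and normalisation are

$$I(F)=\sum_{e=(s,a,t)}F_e\log\frac{F_e}{F_s\,p_e},\qquad \Phi(F)_{o,t}=\frac{F_{o,t}}{F_o},$$

where terms with $F_e=0$ vanish and $0/0=0$.

Fix a target policy $\pi>0$, possibly equal to $b$, with matrix $\Pi$. Fix also a discount $\gamma\in(0,1)$, rewards $g\in(0,\infty)^\chi$ and weights $\ell\in(0,\infty)^\chi$. For a substochastic kernel $K$, set

$$V^K=(\mathrm{Id}-\gamma\Pi K)^{-1}g,\qquad v(K)=\ell^\top V^K.$$

If $N$ counts the first $n$ transitions, the plug-in estimate is $\hat v_n=v(\Phi(N))$. All kernels below are supported on $E$, and $v_{\max}$ is the largest value of such a kernel.

**Definition 3.1.** Let $\mathcal X$ be the compact set of pairs $(\nu,K)$ such that $\nu$ is a balanced flow of mass one, $K$ is stochastic, and $\nu_{o,t}=\nu_oK_{o,t}$. For $c\le v_{\max}$, define

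$$J(c)=\min\{I(\nu):(\nu,K)\in\mathcal X,\ v(K)\ge c\}.$$

A pair $o$ is *heavy* for $(\nu,K)$ if $\nu_o>0$ and *light* otherwise.

Light rows of $K$ affect the value but carry no cost.

**Definition 3.2.** A threshold $c<v_{\max}$ is *regular* if it is not the value of a deterministic kernel, $J$ is continuously differentiable near $c$, and either $J'(c)>0$ or $J$ is constant near $c$.

**Remark 3.3.** All but finitely many $c<v_{\max}$ are regular. At these thresholds, $J$ equals the cost obtained from the pair measures of Banerjee et al. [2026]. Both facts are proved in Lemma A.3.

### 3.1 Goals

1. **The worst case.** Find the largest order of $R_n(c)$ at a regular threshold, in terms of $\Delta$ or $\kappa$.
2. **The typical case.** Determine the order of $R_n(c)$ from the minimisers that define $J(c)$.

## 4 Theoretical Results

The assumptions of Section 3 hold throughout.

**Theorem 4.1 (Two-sided bound).** *At every regular threshold,*

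$$|R_n(c)|=O\big(n^{\Delta/(\Delta+1)}\big).$$

*If $J$ is constant near $c$, then $|R_n(c)|=O(\log n)$.*

**Remark 4.2.** The bound holds along all $n$ and does not require aperiodicity.

To find the exact order, let $\mathcal H$ be a set of heavy pairs, and give each light pair $o$ a successor $\sigma(o)$. Call $(o,\sigma(o))$ the *preferred edge* of $o$.

**Definition 4.3 (Depth).** Set $\mathcal H_0=\mathcal H$. Let $G_j$ consist of all edges of pairs in $\mathcal H_j$ and the preferred edges of the remaining pairs. Obtain $\mathcal H_{j+1}$ by adding to $\mathcal H_j$ every light pair whose preferred edge lies on a cycle of $G_j$. The *depth* of $(\mathcal H,\sigma)$ is the least $k$ such that some walk in $G_k$ uses every pair.

Call $c$ *rigid* if all minimisers defining $J(c)$ have the same heavy pairs and the same light rows. This holds in particular when the minimiser is unique.

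**Theorem 4.4 (Exact order).** *Let $c$ be regular and rigid, with $J'(c)>0$. Then the light rows of the minimisers are point masses, so they define a map $\sigma$ and a depth $k$. We have $k\le\Delta$ and*

$$R_n(c)=\begin{cases}O(\log n),&k=0,\\[2pt] -\Theta\big(n^{k/(k+1)}\big),&k\ge1.\end{cases}$$

**Proof Sketch.** The details are in Appendices B–D.

*Step 1.* Type counting reduces the problem to minimising $I(N)$ over walks of length $n$ whose plug-in value is at least $c$.

*Step 2.* A nearly optimal walk visits every pair. Suppose it spends $L$ steps at light pairs, and let $\varepsilon$ be the largest fraction of non-preferred exits from a light pair. Its cost exceeds $nJ(c)$ by at least a constant times $n\varepsilon+L$, up to $O(\log n)$. The first term arises because the heavy rows must replace the value lost in the light rows.

*Step 3.* Each level in Definition 4.3 multiplies the required number of visits by $1/\varepsilon$. Thus $L$ is at least of order $\varepsilon^{-k}$, and nested cycles attain this order.

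*Step 4.* The minimum of $n\varepsilon+\varepsilon^{-k}$ has order $n^{k/(k+1)}$. □

The two theorems cover almost every instance.

**Proposition 4.5.** *Fix $E,\pi,\ell$ and $\gamma$. For Lebesgue-almost every $(b,M,g,c)$ with $c<v_{\max}$, the threshold is regular, and either $J$ is constant near $c$ or the minimiser is unique.*

We next show that Theorem 4.1 cannot be improved. Fix $\kappa\ge1$ and take a single action. Level $0$ has four states $h_1,h_2,u_1,u_2$. For $1\le i\le\kappa$, level $i$ has one state, also called $i$. There is an edge from $s$ to $t$ exactly when their levels differ by at most one. Every state has a loop, and both the diameter and the primitivity index equal $\kappa$.

**Theorem 4.6 (Matching examples).** *Let $M$ be any kernel with this support such that $M_{\kappa,\kappa}\le M_{h_1,h_1}$, and let $\gamma\in(0,1)$. Let $g>0$ be strictly larger on higher levels, with $g(h_1)\ne g(h_2)$. Then there are a positive probability vector $\ell$ and a nonempty open interval of regular thresholds on which*

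$$\mathbb P(\hat v_n\ge c)=\exp\Big(-nJ(c)-\Theta\big(n^{\kappa/(\kappa+1)}\big)\Big).$$

For $\kappa=1$ we may take every entry of $M$ to be $1/5$. The correction of order $\sqrt n$ therefore occurs for independent uniform observations. For every $\kappa$, the chain can be chosen reversible. By Theorem 4.1, a correction of larger order than $\sqrt n$ at a regular threshold requires structural zeros.

## 5 Applications

### 5.1 How an Overestimate Occurs

A minimiser assigns frequency zero to the light pairs. The next result finds how much time an overestimating trajectory spends there. For a count vector $N$, put

$$L(N)=\sum_{o\notin\mathcal H}N_o,\qquad \varepsilon(N)=\max_{o\notin\mathcal H}\big(1-\Phi(N)_{o,\sigma(o)}\big),$$

with $\varepsilon(N)=0$ if there are no light pairs.

**Proposition 5.1.** *In the setting of Theorem 4.4 with $k\ge1$, there is a constant $C$ such that, conditionally on $\hat v_n\ge c$, both*

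$$n^{-k/(k+1)}L(N)\quad\text{and}\quad n^{1/(k+1)}\varepsilon(N)$$

*lie in $[1/C,C]$ with probability tending to one.*

### 5.2 Q-Functions

For positive vectors $r,\eta$ on $\widetilde\chi$, define $Q^K=(\mathrm{Id}-\gamma K\Pi)^{-1}r$.

**Proposition 5.2.** *Theorems 4.1 and 4.4 and Proposition 5.1 remain true when $v(K)$ is replaced throughout by $\eta^\top Q^K$.*

Both propositions are proved in Appendix F.

## 6 Conclusion

Normalising a type can turn a polynomial prefactor into a stretched-exponential one. At regular thresholds, the exponent of a plug-in value converges at rate $n^{-1/(\kappa+1)}$ in the worst case over chains of primitivity index $\kappa$. For almost every model, any correction beyond logarithmic order is determined by one integer.

**Limitations and Future Outlook.** We do not find the leading constants or treat the finitely many exceptional thresholds. At non-rigid thresholds with $J'(c)>0$, we have only Theorem 4.1. Positivity of $\pi$ and $\ell$ ensures that every row affects the value. Without it, a different notion of depth may be needed.

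## A Technical Preliminaries

We write $C$ and $\alpha$ for positive constants, respectively large and small, which may change between occurrences. Cycles are directed and simple, and loops count as cycles. We identify a walk with its count vector when convenient.

The cost $I$ is convex and positively homogeneous, hence subadditive. It satisfies $0\le I(F)\le C|F|$ and is additive over flows on disjoint sets of states.

Let $\omega(x)=x\log(e+1/x)$, with $\omega(0)=0$. This function is increasing and subadditive, $\omega(x)\ge x$, and $\omega(x)=o(\sqrt x)$ as $x\to0$. The modulus of continuity of $x\log x$ gives

$$|I(F)-I(F')|\le Cn\,\omega(\|F-F'\|_1/n)\qquad\text{if }|F|,|F'|\le n.\tag{A.1}$$

**Lemma A.1.** *Let $d^K=\ell^\top(\mathrm{Id}-\gamma\Pi K)^{-1}$ and $d^K(s,a)=d^K(s)\pi(a\mid s)$. For substochastic $K,K'$,*

$$v(K')-v(K)=\gamma\sum_o d^{K'}(o)\,(K'_o-K_o)\cdot V^K.\tag{A.2}$$

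*Moreover, $\ell(s)\le d^K(s)\le C$ and $g\le V^K\le C$. In particular, $v$ is Lipschitz and strictly increasing in each entry.*

*Proof.* Subtracting the Bellman equations gives

$$(\mathrm{Id}-\gamma\Pi K')(V^{K'}-V^K)=\gamma\Pi(K'-K)V^K.$$

This proves (A.2). The bounds follow from the Neumann series. □

**Lemma A.2.** *Uniformly over count vectors $N$ of walks of length $n\ge2$, the probability of observing $N$ is $\exp(-I(N)+O(\log n))$. Consequently,*

$$\log\mathbb P(\hat v_n\ge c)=-I_n(c)+O(\log n),$$

*where $I_n(c)$ is the least cost of such an $N$ with $v(\Phi(N))\ge c$.*

*Proof.* This is the classical type estimate. Given its initial state, a walk with counts $N$ has probability $e^{-I(N)}\prod_e(N_e/N_s)^{N_e}$. These products sum to at most one over such walks, which proves the upper bound.

For the lower bound, fix one walk and permute the exits from each state, keeping its last exit last. By the last-exit construction of Eulerian trails, each choice gives a walk with the same counts. Their number is at least

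$$\prod_{s:N_s>0}\frac{(N_s-1)!}{\prod_{e\text{ from }s}N_e!}\ \ge\ (n+1)^{-C}\prod_e(N_s/N_e)^{N_e}.$$

The initial law is positive, so the first assertion follows. The second follows because there are at most $(n+1)^{|E|}$ count vectors. □

**Lemma A.3.** *All but finitely many $c<v_{\max}$ are regular. At a regular $c$, the infimum of the cost of Banerjee et al. [2026] over balanced pair measures with plug-in value at least $c$ equals $J(c)$.*

*Proof.* The nondecreasing function $J$ is definable in the real exponential field, which is o-minimal [Wilkie, 1996]. In such a structure, definable subsets of $\mathbb R$ are finite unions of points and intervals, and definable functions of one variable are $C^1$ off a finite set [van den Dries, 1998]. Apply this to $J$ and to the zero set of $J'$. There are finitely many deterministic kernels, so the first assertion follows.

Summing a balanced pair measure over the next action gives a balanced flow $\nu$. By the log-sum inequality, its cost is at least $I(\nu)$. Equality holds when the next action depends only on the next state. The infimum in question is therefore

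$$\inf\{I(\nu):\nu\text{ balanced},\ |\nu|=1,\ v(\Phi(\nu))\ge c\}.$$

Filling zero rows shows that this is at least $J(c)$.

Conversely, let $(\nu,K)\in\mathcal X$ have $v(K)>c$. Let $\mu$ be the stationary flow of the policy $b$ and the kernel $(1-\varepsilon)K+\varepsilon M$. For every $t>0$, the kernel $\Phi(\nu+t\mu)$ is within $O(\varepsilon)$ of $K$. Choose $\varepsilon$ small and let $t\downarrow0$. This bounds the infimum by $J(c')$ for every $c'\in(c,v_{\max}]$. Continuity finishes the proof. □

## B Walks That Use Every Pair

**Lemma B.1.** *For any $(\mathcal H,\sigma)$, the depth $k$ has the following properties.*

*(a) $k\le\Delta$.*

*(b) For $0<\varepsilon<1$, some walk $W$ uses every pair and satisfies $\varepsilon(W)\le\varepsilon$ and $|W|\le C\varepsilon^{-k}$.*

*(c) If $k\ge1$, every walk $N$ that uses every pair satisfies $\varepsilon(N)^kL(N)\ge(3m)^{1-k}$.*

*Proof.* (a) We claim that every closed communicating class of $G_j$ contains, for some $x$, all states reachable from $x$ within $j$ steps of $G$. This is clear for $j=0$.

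A closed class $A'$ of $G_{j+1}$ contains a closed class $A$ of $G_j$. Every edge of $G_j$ starting in $A$ lies on a cycle. Hence every pair at a state of $A$ belongs to $\mathcal H_{j+1}$, and $A'$ contains all $G$-successors of $A$. This proves the claim by induction.

It follows that $G_\Delta$ is strongly connected. Some walk therefore uses all its edges, and hence every pair.

(b) Fix a walk in $G_k$ that uses every pair, and let $T\ge1$ be an integer. For each $1\le j\le k$ and each $o\in\mathcal H_j\setminus\mathcal H_{j-1}$, choose a cycle of $G_{j-1}$ through the preferred edge of $o$. Insert $T^{k-j+1}$ copies of it into the walk. The resulting length is $O(T^k)$.

A non-preferred edge of this $o$ is absent from $G_{j-1}$. It is used only by the original walk and by cycles inserted for indices larger than $j$, hence $O(T^{k-j})$ times. The preferred edge is used at least $T^{k-j+1}$ times. Pairs outside $\mathcal H_k$ use only preferred edges. Thus $\varepsilon(W)=O(1/T)$, and we take $T=\lceil C/\varepsilon\rceil$.

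(c) Write $\varepsilon=\varepsilon(N)$, and let $B_j$ count the steps outside $G_j$. Then $B_0\le\varepsilon L(N)$. By the definition of $k$, we have $B_j\ge1$ for $j<k$.

If $o\notin\mathcal H_{j+1}$, its preferred edge lies on no cycle of $G_j$. The walk must leave $G_j$ between any two uses of that edge, and all other edges of $o$ are outside $G_j$. Hence $N_o\le1+2B_j\le3B_j$ for $j<k$, and

$$B_{j+1}\le\varepsilon\sum_{o\notin\mathcal H_{j+1}}N_o\le3m\varepsilon B_j.$$

Iterating gives $1\le B_{k-1}\le(3m\varepsilon)^{k-1}\varepsilon L(N)$. □

## C Proof of Theorem 4.1

Call a minimiser *reduced* if its flow has strongly connected support and its light rows are point masses. A reduced minimiser always exists. Indeed, the support of a balanced flow is a disjoint union of strongly connected components. Keep a component of least cost per unit mass and normalise it. Then replace each light row by a point mass at a successor maximising $V^K$. By (A.2), the value does not decrease.

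**Lemma C.1.** *Let $(\nu,K)$ be a reduced minimiser at a regular $c$. For small $h\ge0$, there is $(\nu^h,K^h)\in\mathcal X$ with the same flow support and light rows, such that*

$$\nu^h=\nu+O(h),\qquad v(K^h)\ge c+h,\qquad I(\nu^h)\le J(c)+Ch.$$

*Proof.* If $v(K)>c$, take the constant family. Otherwise, $V^K$ is nonconstant on the support of some row. If it were constant on every row's support, choosing one successor from each would give a deterministic kernel of value $c$, by (A.2).

Such a row is heavy. Move mass $Ch$ within its support from a successor of lower value to one of higher value. By (A.2), this raises the value by at least $h$ when $C$ is large.

Keep the action frequencies $\nu_o/\nu_s$ fixed. The chain on the states charged by $\nu$ remains irreducible with the same edges, so its stationary flow $\nu^h$ is smooth in $h$. Finally, $I$ is smooth on flows with a fixed support. □

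**Lemma C.2.** *Let $(\nu,K)\in\mathcal X$ have point masses as its light rows, and let $k$ be the corresponding depth. For $0<\varepsilon<1$ and $n\ge C\varepsilon^{-k}$, some walk $N$ of length $n$ satisfies*

$$I(N)\le nI(\nu)+C(\varepsilon^{-k}+\log n),\qquad v(\Phi(N))\ge v(K)-C(\varepsilon+\varepsilon^{-k}/n).$$

*The constant depends on $(\nu,K)$ only through a lower bound on the heavy masses $\nu_o$.*

*Proof.* Take $W$ from Lemma B.1(b), and decompose $\nu=\sum_Zt_Z\mathbf 1_Z$ into cycles. Insert $\lfloor(n-|W|)t_Z\rfloor$ copies of each cycle into $W$. The length falls short of $n$ by $O(1)$. Complete the walk with edges of $G_0$.

The inserted flow is $(n-|W|)\nu+O(1)$, so subadditivity and (A.1) give the cost bound. Each heavy row is within $O(\varepsilon^{-k}/n)$ of the row of $K$. No non-preferred edge was added to a light row, so $\varepsilon(N)\le\varepsilon$. The value bound follows because $v$ is Lipschitz. □

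**Lemma C.3.** *For $0<\varepsilon<1$, we have $I_n(c)\ge nJ(c-C\varepsilon)-C\varepsilon^{-\Delta}$.*

*Proof.* Let $N$ be a walk of length $n$ from $x$ to $y$ with $v(\Phi(N))\ge c$. Fill the zero rows of $\Phi(N)$ with rows of $M$ to obtain $K$. Then $v(K)\ge c$.

Run the policy $b$ and the kernel $K^\varepsilon=(1-\varepsilon)K+\varepsilon M$ from $y$ until the chain hits $x$. Let $F$ be the expected edge counts. From every state, the probability of hitting $x$ within $\Delta$ steps is at least $(\varepsilon\min_ep_e)^\Delta$. Hence $|F|\le C\varepsilon^{-\Delta}$.

The flow $N+F$ is balanced, and each nonzero row of $\Phi(N+F)$ is a convex combination of $K_o$ and $K^\varepsilon_o$. Fill its zero rows from $K$. The resulting value is at least $c-C\varepsilon$, so

$$I(N)+C\varepsilon^{-\Delta}\ge I(N+F)\ge nJ(c-C\varepsilon).\qquad\square$$

*Proof of Theorem 4.1.* Let $k$ be the depth of a reduced minimiser. Apply Lemma C.2 to $(\nu^h,K^h)$, with $\varepsilon=n^{-1/(k+1)}$ and $h$ a sufficiently large constant multiple of $\varepsilon$. The resulting walk has value at least $c$. Thus, for large $n$,

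$$I_n(c)\le nJ(c)+C\big(n^{k/(k+1)}+\log n\big).\tag{C.1}$$

By Lemma B.1(a), $k\le\Delta$. For the reverse inequality, apply Lemma C.3 with $\varepsilon=n^{-1/(\Delta+1)}$ and use differentiability at $c$. Lemma A.2 now gives the first assertion.

Suppose $J$ is constant near $c$. Apply Lemma C.2 to a reduced minimiser at a slightly larger threshold. Take $\varepsilon$ to be a small constant there and in Lemma C.3. This gives $I_n(c)=nJ(c)+O(\log n)$. □

## D Proofs of Theorem 4.4 and Proposition 4.5

### D.1 Proof of Theorem 4.4

**Step I: the minimisers.** Let $\mathcal H$ be their common heavy set, and let $S$ be the set of states having a heavy pair. We need three facts.

*(i) For each minimiser $(\nu,K)$, every light row is a point mass at a successor $\sigma(o)$, and $V^K(\sigma(o))\ge V^K(t)+\alpha$ for all other successors $t$.*

Replacing a light row by a point mass at any successor maximising $V^K$ gives a minimiser, by (A.2). Rigidity forces that successor to be unique and the row to be unchanged. The gap is uniform because the set of minimisers is compact.

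Every minimiser is therefore reduced. Indeed, if its support had several components, one of them would give a minimiser with fewer heavy pairs.

*(ii) Every cycle of $G_0$ that meets $S$ uses only heavy pairs.*

Fix a minimiser $(\nu,K)$. Suppose a cycle $Z$ of $G_0$ meets $S$ and is not contained in the support of $\nu$. Then some edge of $Z$ starts in $S$ and has zero mass under $\nu$.

Consider $F=\nu^h+t\mathbf 1_Z$, with $\nu^h$ from Lemma C.1 and $h=Ct$. Use $\Phi(F)$ on the heavy rows and $\sigma$ on the light rows. This kernel is compatible with $F$ and is within $O(t)$ of $K^h$. Its value is at least $c$ when $C$ is large.

Each new edge starting in $S$ contributes $t\log t+O(t)$ to the cost. All other changes are $O(t)$. Hence $I(F)\le J(c)+t\log t+O(t)<J(c)$ for small $t>0$. Since $|F|\ge1$, normalising $F$ contradicts minimality. This proves (ii).

*(iii) Every balanced flow $F$ on $G_0$ that avoids $S$ satisfies $I(F)\ge(J(c)+\alpha)|F|$.*

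If $|F|=1$, then $(F,K)\in\mathcal X$ for any minimiser $(\nu,K)$. Rigidity gives $I(F)>J(c)$. Compactness and homogeneity prove (iii).

**Step II: localisation.** Consider walks $N$ of length $n$ with

$$v(\Phi(N))\ge c,\qquad I(N)\le n(J(c)+\delta).\tag{D.1}$$

Along any sequence with $n\to\infty$ and $\delta\to0$, pass to a subsequence on which the set of unvisited pairs is constant and $(N/n,\Phi(N))$ converges. The limiting flow is balanced and has cost at most $J(c)$.

If some pair is unvisited, filling the zero rows gives an element of $\mathcal X$ with value strictly above $c$. This contradicts $J'(c)>0$. Thus no pair is unvisited and the limit is a minimiser.

Consequently, for small $\delta$ and large $n$, every walk satisfying (D.1) uses every pair and is as close as we wish to a minimiser. Write $\varepsilon=\varepsilon(N)$ and $f=L(N)/n$. We may assume that $\varepsilon$ and $f$ are small, that $N_o\ge\alpha n$ for heavy $o$, and that the gaps in (i) hold for $V^{\Phi(N)}$.

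**Step III: the excess cost.** At most $n\varepsilon f$ steps lie outside $G_0$. Delete them, and decompose each remaining segment into cycles and a simple path. By (ii),

$$N=N'+N''+N''',$$

where $N'$ is balanced and uses only heavy pairs, $N''$ is balanced on $G_0$ and avoids $S$, and

$$x:=|N'''|/n\le|\chi|(\varepsilon f+1/n).$$

Also $|N''|\ge n(f-x)$ and $|N'|\ge n/2$.

Let $K'$ equal $\Phi(N')$ on the heavy rows and $\sigma$ on the light rows. Then $(N'/|N'|,K')\in\mathcal X$. Compare $K'$ with $\Phi(N)$ in (A.2). The heavy rows differ by $O(x)$, and the light rows contribute at least $\alpha\varepsilon$. Therefore

$$v(K')\ge c+\alpha\varepsilon-Cx.$$

Since $J'(c)$ is positive and finite,

$$I(N')\ge|N'|\big(J(c)+\alpha\varepsilon-Cx\big).$$

The flows $N'$ and $N''$ occupy disjoint sets of states. Combining the last bound with (iii) and (A.1) gives

$$I(N)/n\ge J(c)+\alpha(\varepsilon+f)-C\omega(x).$$

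Now $\omega(x)\le C\omega(\varepsilon f)+C(\log n)/n$, and $\omega(\varepsilon f)=o(\varepsilon+f)$ as $\varepsilon,f\to0$. Decreasing $\delta$ if needed, we obtain

$$I(N)\ge nJ(c)+\alpha\big(n\varepsilon(N)+L(N)\big)-C\log n\tag{D.2}$$

for all large $n$ and all walks satisfying (D.1).

**Step IV: conclusion.** By (C.1), a walk attaining $I_n(c)$ satisfies (D.1) for large $n$. If $k=0$, then (C.1) and (D.2) give $I_n(c)=nJ(c)+O(\log n)$. If $k\ge1$, Lemma B.1(c) gives

$$n\varepsilon+L\ge(n\varepsilon)^{k/(k+1)}L^{1/(k+1)}\ge\alpha n^{k/(k+1)}.$$

Hence $I_n(c)-nJ(c)=\Theta(n^{k/(k+1)})$. Lemma A.2 completes the proof. □

### D.2 Proof of Proposition 4.5

The exceptional sets below are definable in the real exponential field, hence measurable. We use the fact that a finite convex function is differentiable almost everywhere.

**The flow is unique.** Fix $g$ and $c$. The feasible flows in Definition 3.1 do not depend on $p$. For $w\in\mathbb R^E$, minimise

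$$\sum_e\nu_e\log(\nu_e/\nu_s)-\langle w,\nu\rangle$$

over these flows. The minimum is concave in $w$, and $-\nu$ is a supergradient for every minimiser $\nu$. The minimising flow is therefore unique for almost every $w$.

Let $\rho$ and $\phi$ be the Perron root and right eigenvector of the matrix $\big(\sum_ae^{w_{s,a,t}}\big)_{s,t}$, where the sum is over edges and one coordinate of $\phi$ is fixed at one. Put $p_e=e^{w_e}\phi(t)/(\rho\phi(s))$. The map $w\mapsto(p,\phi,\rho)$ is a diffeomorphism.

On balanced flows of mass one, $\langle w,\nu\rangle=\langle\log p,\nu\rangle+\log\rho$. The minimisers thus depend only on $p$. By Fubini's theorem, the flow is unique for almost every $p$, equivalently for almost every $(b,M)$.

**The kernel is unique.** Fix $p$. For $y\ge0$, the function

$$U_y(g)=\max\{\langle d^K,g\rangle:(\nu,K)\in\mathcal X,\ I(\nu)\le y\}$$

is convex, and each maximiser gives a subgradient $d^K$. Hence, for almost every $g$, all maximisers share the same $d^K$ for almost every $y$.

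Where $J'(c)>0$, we have $U_{J(c)}(g)=c$, so the minimisers at $c$ are exactly the maximisers at $y=J(c)$. Near a regular such $c$, the map $J$ is a diffeomorphism. Thus, for almost every such $(g,c)$, all minimisers share $d^K$.

Take a minimiser $(\nu,K)$. By (A.2), each light row is supported on maximisers of $V^K$, since the value cannot be raised at no cost. If a light pair $o$ had two maximising successors, there would be a minimiser $(\nu,K')$ differing from $(\nu,K)$ only in row $o$. The equation $d=\ell^\top+\gamma d\,\Pi K$, with $d=d^K=d^{K'}$, would then give $d(o)(K_o-K'_o)=0$. This is impossible.

Each light row therefore has a unique maximising successor. By (A.2), any change to the light rows strictly lowers the value. The flow determines the heavy rows, so the minimiser is unique. Lemma A.3 and Fubini's theorem finish the proof. □

## E Proof of Theorem 4.6

There is one action, so we identify pairs with states. Put $S=\{h_1,h_2\}$ and

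$$\sigma(u_1)=\sigma(u_2)=1,\qquad \sigma(i)=\min(i+1,\kappa).$$

Give each state of $S$ weight $\lambda\in(0,1)$ and every other state weight one. Normalising $\ell$ afterwards only rescales the thresholds. All constants below are independent of $\lambda$, which will be chosen small.

**Step I: the depth of $(S,\sigma)$ is $\kappa$.** The cycles of $G_0$ are those inside $S$ and the loop at $\kappa$. Inductively, $\mathcal H_j=S\cup\{\kappa-j+1,\dots,\kappa\}$ for $j\le\kappa$.

For $j<\kappa$, the graph $G_j$ has no edge from a positive level to level $0$, and both $u_1$ and $u_2$ lead only to $1$. No walk in $G_j$ uses both. Lemma B.1(a) now shows that the depth is $\kappa$.

It remains to find thresholds at which every minimiser has heavy set $S$ and light rows $\sigma$.

**Step II: the value.** Given a stochastic $K$, let $\widetilde K$ agree with $K$ on $S$ and follow $\sigma$ elsewhere. Write $V=V^{\widetilde K}$. Its entries outside $S$ do not depend on $K$.

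Downward induction gives $V(i+1)-V(i)\ge g(i+1)-g(i)$ for $1\le i<\kappa$. Hence $V(1)\ge g(1)+\gamma V(1)$. Let $V_0$ and $g_0$ be the largest value and reward on level $0$. Then

$$V_0\le g_0+\gamma\max(V_0,V(1)).$$

This excludes $V_0\ge V(1)$, and then gives $V(1)-V_0\ge g(1)-g_0$. Thus, for $s\notin S$, the successor $\sigma(s)$ maximises $V$ with a uniform gap.

Put $w(K)=V(h_1)+V(h_2)$, a bounded Lipschitz function of the two rows on $S$. Let $c_0=\sum_{s\notin S}V(s)$ and $\varepsilon=\max_{s\notin S}(1-K_{s,\sigma(s)})$. Since $d^K(s)\ge1$ outside $S$, (A.2) gives

$$v(\widetilde K)=c_0+\lambda w(K),\qquad v(K)\le c_0+\lambda w(K)-\alpha\varepsilon.\tag{E.1}$$

For a flow $\mu$ on $S$ charging both states, write $w(\mu)$ for $w$ evaluated at the rows of $\Phi(\mu)$.

**Step III: the thresholds.** Let $\rho,\phi$ be the Perron root and right eigenvector of $M$ restricted to $S$. Put $P_{s,t}=M_{s,t}\phi(t)/(\rho\phi(s))$. Every balanced flow $\mu$ of mass one on $S$ satisfies

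$$I(\mu)=-\log\rho+\sum_{s\in S}\mu_s\,\mathrm{KL}(\Phi(\mu)_s\,\|\,P_s).$$

The minimum $r_0=-\log\rho$ is attained only at the stationary flow $\nu^0$ of $P$. The Perron root exceeds both diagonal entries, and $M_{\kappa,\kappa}\le M_{h_1,h_1}$. Hence

$$r_0<r_1:=\min\{-\log M_{s,s}:s\in\{h_1,h_2,\kappa\}\}.$$

Under $P$, equality $V(h_1)=V(h_2)$ would imply $g(h_1)=g(h_2)$. So the two values differ, and by (A.2) a small change of $P$ increases $w$. We obtain a balanced flow $\nu^1$ of mass one on $S$ with

$$z_1:=w(\nu^1)>z_0:=w(\nu^0),\qquad r_2:=I(\nu^1)<r_1.$$

Consider $c=c_0+\lambda z$ with $(z_0+z_1)/2<z<z_1$. Then $c<v_{\max}$ and $J(c)\le r_2$.

**Step IV: the minimisers.** Let $(\nu,K)$ be a minimiser at $c$, and put $f=\sum_{s\notin S}\nu_s$. By (E.1),

$$w(K)\ge z+\alpha\varepsilon/\lambda,\qquad \varepsilon\le C\lambda.\tag{E.2}$$

Decomposing $\nu$ into cycles gives $\nu=\nu'+\nu''+\nu'''$. Here $\nu'$ is balanced on $S$, $\nu''$ is carried by the loop at $\kappa$, and $|\nu'''|\le C\varepsilon f$. By (A.1),

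$$r_2\ge I(\nu)\ge I(\nu')+r_1|\nu''|-C\omega(\varepsilon f).\tag{E.3}$$

For small $\lambda$, this forces $\nu'\ne0$. Put $\mu=\nu'/|\nu'|$. Since $|\nu'|+|\nu''|=1-O(\varepsilon f)$, inequality (E.3) gives $|\nu'|(r_1-I(\mu))\ge\alpha$. Both factors are therefore bounded below. Using $|\nu''|\ge f-C\varepsilon f$ in (E.3), we also get

$$I(\mu)\le I(\nu)-\alpha f+C\omega(\varepsilon f).\tag{E.4}$$

Each loop in $S$ costs at least $r_1$. Since $I(\mu)\le r_1-\alpha$, continuity shows that $\mu$ gives both states mass at least $\alpha$. The rows of $\Phi(\mu)$ are therefore within $C\varepsilon f$ of those of $K$. By (E.2),

$$w(\mu)\ge z+\alpha\varepsilon/\lambda-C\varepsilon.$$

For small $\lambda$, this is at least $(z_0+z_1)/2$. Thus $\mu$ stays away from $\nu^0$, and $I(\mu)\ge r_0+\alpha$.

For $0\le t\le1$, the mixture $\mu^t=(1-t)\mu+t\nu^0$ consequently satisfies

$$w(\mu^t)\ge w(\mu)-Ct,\qquad I(\mu^t)\le I(\mu)-\alpha t.\tag{E.5}$$

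Take $t=\varepsilon$ and use $\sigma$ outside $S$. For small $\lambda$ we have $w(\mu^\varepsilon)\ge z$, so this is feasible at $c$. Minimality, (E.4) and (E.5) give

$$\alpha(\varepsilon+f)\le C\omega(\varepsilon f).$$

Since $\varepsilon f\le C\lambda$ and $\omega(x)=o(\sqrt x)$, this forces $\varepsilon=f=0$ once $\lambda$ is small enough.

Every minimiser thus has heavy set $S$ and light rows $\sigma$, so $c$ is rigid. By (E.5), $J(c-C\lambda t)\le J(c)-\alpha t$, so $J$ is not constant near $c$. Lemma A.3 supplies a subinterval of regular thresholds, and $J'>0$ on it. Theorem 4.4 and Step I complete the proof. □

## F Proofs of Applications

*Proof of Proposition 5.1.* By (C.1) and Lemma A.2, the conditioning event has probability at least $\exp(-nJ(c)-Cn^{k/(k+1)})$. There are polynomially many count vectors, so those violating the cost bound in (D.1) have vanishing conditional probability.

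By (D.2), the same holds for those with $n\varepsilon(N)+L(N)>C'n^{k/(k+1)}$, provided $C'$ is large. This proves both upper bounds. Substituting each into Lemma B.1(c) gives the lower bound on the other quantity. □

*Proof of Proposition 5.2.* Put $g=\Pi r$, so that $\Pi Q^K=V^K$. Subtracting the Bellman equations gives

$$\eta^\top(Q^{K'}-Q^K)=\gamma\,\eta^\top(\mathrm{Id}-\gamma K'\Pi)^{-1}(K'-K)V^K.$$

This is (A.2) with row weights between $\eta(o)$ and $C$. The proofs of Theorems 4.1 and 4.4 and Proposition 5.1 use the functional only through that identity, the bounds on its weights, and the continuity and positivity of $V^K$. They therefore apply unchanged. □
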